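# The Information Bottleneck for Gaussian Processes under Scalar Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) rate of a stationary Gaussian pair has a water-filling form, and a prediction loop is known to attain it once its quantizer is modeled as Gaussian noise. We remove the noise model and sharpen both the direct and the converse part. Our encoders apply $\alpha$ scalar quantizers per sample, with interval cells, to adaptively chosen linear measurements. The joint entropy of all outputs is at most $C>0$ per sample. For a dependent pair with a continuous, nonsingular spectral density matrix and water level $\theta$, the best such encoder stays strictly below the water-filling rate for every $\alpha$. As $\alpha\to\infty$, the gap is
$$\frac{\theta C}{2(1+\theta)}\,\frac{\log\log\alpha}{\log\alpha}+O\Big(\frac1{\log\alpha}\Big).$$
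A deterministic, time-invariant system of causal finite impulse response (FIR) filters and one-bit comparators attains this expansion. The same order is attained without feedback. We also prove the corresponding expansion for quadratic distortion.

## I. Introduction

The IB method [1] judges a compressed description of an observation $Y$ by the information it retains about a hidden variable $X$. The optimal tradeoff is rarely explicit, and jointly Gaussian vectors are the main exception [2].

Dikshtein, Weinberger and Shamai [3] treated stationary Gaussian processes. They expressed the IB rate by water-filling over the signal-to-noise ratio (SNR) spectrum [3, Thm. 1]. They also showed that a prediction loop attains this rate if its quantizer is replaced by an additive Gaussian noise channel [3, Thm. 2]. To emulate that channel they suggest interleaving and high-dimensional vector quantization. They close by asking about single-letter quantizers, and about constraining the entropy of the description.

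We take up these two questions together. We show that true scalar quantizers reach the water-filling rate in the limit of many operations per sample, and we find the optimal speed of convergence, including its leading constant.

### A. Problem Formulation

Logarithms are natural, and integrals over frequency run over $[-1/2,1/2]$. Let $(\{X_t\},\{Y_t\})$ be a real, centered, jointly stationary Gaussian source. We assume that
$$S_X,\ S_Y,\ S_{XY}\ \text{are continuous and 1-periodic},\qquad S_XS_Y>|S_{XY}|^2\ \text{everywhere},\qquad S_{XY}\not\equiv0. \tag{1}$$
The SNR spectrum is $\Gamma=|S_{XY}|^2/(S_XS_Y-|S_{XY}|^2)$. Fix $C>0$, and define the water level $\theta$, the rate allocation $r$ and the slope $\lambda$ by
$$r(f)=\tfrac12\log^+\frac{\Gamma(f)}\theta,\qquad \int r\,df=C,\qquad \lambda=\frac\theta{1+\theta}. \tag{2}$$
The IB rate is the limit of $\sup\frac1nI(X^n;Z)$ over test channels $P_{Z|Y^n}$ with $I(Y^n;Z)\le nC$. By [3, Thm. 1], it equals
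$$\mathcal R^{ib}(C)=\int\iota(\Gamma,r)\,df,\qquad \iota(\gamma,r)=\frac12\log\frac{1+\gamma}{1+\gamma e^{-2r}}. \tag{3}$$

A *scalar encoder* works in steps. At each step it chooses a vector $a\in\mathbb R^n$ and a locally finite partition of $\mathbb R$ into intervals, and it outputs the index of the interval containing $a^TY^n$. These choices, and the decision to stop, may depend on all earlier outputs. They may also depend on a random variable $\Omega$ that is independent of the source and known to the decoder. The message $M$ is the list of **all** outputs.

This class contains transform coding, subtractive dithering, oversampled noise shaping, and the loop of [3] run on the block with an actual quantizer. For an integer $\alpha\ge1$, define
$$\mathcal R^{sq}(C,\alpha)=\limsup_{n\to\infty}\ \sup\ \frac1nI(X^n;M|\Omega),$$
where the supremum is over scalar encoders satisfying
$$H(M|\Omega)\le nC,\qquad \mathbb E[\text{number of steps}]\le\alpha n. \tag{4}$$
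Each such encoder gives an admissible test channel $Z=(M,\Omega)$. Throughout, we write
$$\varepsilon_\alpha=\frac{\log\log\alpha}{2\log\alpha}.$$

*Contributions.* Under (1), Theorem 1 shows that $\mathcal R^{ib}(C)-\mathcal R^{sq}(C,\alpha)$ is always positive, and equals $\lambda C\varepsilon_\alpha+O(1/\log\alpha)$ as $\alpha\to\infty$. The converse rests on a bound valid at every blocklength. Theorem 2 attains the expansion by a time-invariant system that uses no test-channel noise, dither, interleaver or vector quantizer. Theorem 3 treats quadratic distortion for a continuous positive spectrum.

### B. Related Work

The Gaussian IB with memory also appears in [4] and [5], and the latter considers an entropy constraint. The loop of [3] is adapted from Zamir, Kochman and Erez [6]. In their quadratic setting, a dithered scalar quantizer costs at most $\frac12\log(2\pi e/12)$ in extra rate. Binucci and Banelli [7] study quantized Gaussian IB representations under a bit budget. Refinements for unstructured block codes and discrete memoryless sources appear in [8] and [9].

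Our construction uses known ideas. A rarely crossed threshold is an efficient low-rate Gaussian quantizer [10]. Repeating low-rate steps on the residual approaches the Gaussian rate-distortion function [11]–[13], and a gap of $\log\log/\log$ type occurs in [11]. Those schemes are block codes. We replace their random matrices by dispersive all-pass filters, a device used for robust quantization by Popat and Zeger [14].

The converse is the main new part, and we know of no earlier matching bound for adaptive scalar quantization. It uses the Fisher information method of [15], [16] and a conductance argument in the style of [17]. The leading constant comes from a separate argument, given in Lemma 4.

## II. Information Bottleneck with Scalar Quantizers

### A. Review: Jointly Gaussian Vectors

Invertible linear maps of $X^n$ and of $Y^n$ preserve mutual information and the class of scalar encoders. We may therefore pass to canonical coordinates [2], [3]:
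$$X_i=\sqrt{\gamma_i}\,Y_i+N_i,\qquad 1\le i\le n. \tag{5}$$
Here $\mathbf Y$ and $\mathbf N$ are independent standard Gaussian vectors, and $\gamma_i/(1+\gamma_i)$ are the squared canonical correlations. At water level $\theta$, the optimal test channel spends $r_i=\frac12\log^+(\gamma_i/\theta)$ on coordinate $i$ and obtains $\iota(\gamma_i,r_i)$. Given its output and $\mathbf X$, the $Y_i$ are independent Gaussians with variances $1/(e^{2r_i}+\gamma_i)$.

### B. Scalar Encoders for Gaussian Vectors

Fix positive numbers $d_1,\dots,d_n$. Let $\Delta\ge0$ be the expected relative entropy of the law of $\mathbf Y$ given $(\mathbf X,M,\Omega)$ with respect to the Gaussian law with the same mean and covariance $\operatorname{diag}(d_i)$. Put $k_i=\mathbb E\operatorname{Var}(Y_i|\mathbf X,M,\Omega)$. Since $H(M|\mathbf X,\Omega)=h(\mathbf Y|\mathbf X)-h(\mathbf Y|\mathbf X,M,\Omega)$, we have
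$$H(M|\mathbf X,\Omega)=\Delta+\frac12\sum_{i}\Big[\log\frac1{(1+\gamma_i)d_i}+1-\frac{k_i}{d_i}\Big]. \tag{6}$$

The first lemma limits how close a scalar encoder can bring the posterior to a Gaussian. The second converts this into a loss of information.

**Lemma 1.** *In (5), suppose that $0\le\gamma_i\le\bar\gamma$ and $d_i\ge d$, where $0<d\le1$. Let a scalar encoder satisfy (4), and write $H=H(M|\Omega)$. Then*
$$H-\Delta\le n(C-\delta), \tag{7}$$
*where $\delta>0$ depends only on $C,\bar\gamma,d,\alpha$. Moreover, there are $c$ and $\alpha_0$, depending only on $C,\bar\gamma,d$, such that*
$$\Delta\ge\varepsilon_\alpha H-\frac{cn}{\log\alpha}\qquad\text{for }\alpha\ge\alpha_0. \tag{8}$$

**Lemma 2.** *Let $\theta>0$, $\lambda=\theta/(1+\theta)$, $r_i=\frac12\log^+(\gamma_i/\theta)$ and $d_i=1/(e^{2r_i}+\gamma_i)$. Every scalar encoder with $H=H(M|\Omega)<\infty$ satisfies*
$$I(\mathbf X;M|\Omega)\le\sum_i\big[\iota(\gamma_i,r_i)-\lambda r_i\big]+\lambda(H-\Delta). \tag{9}$$

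### C. Scalar Encoders for Gaussian Processes

**Theorem 1.** *Assume (1), and fix $C>0$. Then $\mathcal R^{sq}(C,\alpha)<\mathcal R^{ib}(C)$ for every $\alpha$. As $\alpha\to\infty$,*
$$\mathcal R^{sq}(C,\alpha)=\frac12\int\log^+\frac{1+\Gamma(f)}{1+\theta}\,df-\frac{\theta C}{2(1+\theta)}\,\frac{\log\log\alpha}{\log\alpha}+O\Big(\frac1{\log\alpha}\Big). \tag{10}$$
*The implied constant depends only on the source and on $C$. The same holds if $\mathcal R^{sq}$ is defined with a lower limit in $n$.*

**Remark 1.** The first term of (10) is the rate in [3, Thms. 1 and 2]. The case $\alpha=1$ shows that no choice of filters, predictor, dither and interval quantizer lets a single loop attain it.

**Remark 2.** The correction amounts to a rate loss of $C\varepsilon_\alpha$. To leading order, this is the classical block-code redundancy $(\log m)/(2m)$ of [18], evaluated at $m=(\log\alpha)/C$. In this sense, $\alpha$ operations per sample are worth a blocklength of $(\log\alpha)/C$, however long the filters are.

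## III. Remote Source Coding in Time Domain via Comparators

A *cascade* with $\alpha$ branches produces the binary processes
$$Z_{j,t}=\mathbb 1\Big\{(a_j*Y)_t-\sum_{k<j}(w_{jk}*Z_k)_t>\tau_j\Big\},\qquad 1\le j\le\alpha, \tag{11}$$
where $a_j$ and $w_{jk}$ are FIR filters. The subtracted term predicts the comparator input from the earlier branches. The cascade is *without feedback* if all $w_{jk}$ vanish.

Let $M_n$ collect the bits whose recursive computation involves only $Y_1,\dots,Y_n$, at times $1\le t\le n$. It is the message of a deterministic scalar encoder with at most $\alpha n$ steps.

**Theorem 2.** *Assume (1), and fix $C>0$. For every sufficiently large $\alpha$, there is a cascade with $\alpha$ branches and causal filters such that $H(M_n)\le nC$ for all large $n$, and*
$$\liminf_{n\to\infty}\frac1nI(X^n;M_n)\ge\mathcal R^{ib}(C)-\lambda C\varepsilon_\alpha-O(1/\log\alpha). \tag{12}$$
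*There is also a cascade without feedback with the same properties, except that the term $\lambda C\varepsilon_\alpha$ becomes $\lambda C_0\varepsilon_\alpha$, where $C_0=\frac12\int(e^{2r}-1)\,df$.*

**Remark 3.** Thus one convolutional layer of threshold units approaches the IB rate as its width grows, and by Theorem 1 it does so at the optimal order. We do not claim that $C_0$ is the best constant without feedback, and we give no bound on the filter lengths.

## IV. Quadratic Distortion

The same method applies in the setting of [6]. Let $S_Y$ be continuous and positive, and let $0<D_0<\int S_Y$. The rate-distortion function is $R(D_0)=\frac12\int\log^+(S_Y/\vartheta)$, where $\int\min\{\vartheta,S_Y\}=D_0$.

**Theorem 3.** *Under these assumptions, let $H_n$ be the infimum of $\frac1nH(M|\Omega)$ over scalar encoders that use at most $\alpha n$ steps on average and satisfy $\mathbb E\|Y^n-\mathbb E[Y^n|M,\Omega]\|^2\le nD_0$. As $\alpha\to\infty$, both $\liminf_nH_n$ and $\limsup_nH_n$ equal*
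$$R(D_0)\Big(1+\frac{\log\log\alpha}{2\log\alpha}\Big)+O\Big(\frac1{\log\alpha}\Big).$$

## V. Concluding Remarks

Under (1), filters and one-bit comparators approach the water-filling rate under an entropy constraint, and (10) gives the best possible speed. The converse uses two features of the model: cells are intervals, and every output belongs to the message. It does not cover modulo quantizers, or codebook searches whose intermediate comparisons are discarded. The coefficient of $1/\log\alpha$ in (10) and the exact rate at $\alpha=1$ are not determined here.

## Appendix

### A. Auxiliary Results

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. Let $h_b$ be the binary entropy function. We use the following known facts.

**(F1) Isoperimetry** [19], [20]. Let $\nu$ be a standard Gaussian measure on a Euclidean space, conditioned on a convex set of positive measure. The open $x$-neighborhood of a Borel set $A$ has $\nu$-measure at least $\Phi(\Phi^{-1}(\nu(A))+x)$.

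**(F2) Logarithmic Sobolev inequality** [21], in rescaled form. If a density on $\mathbb R^n$ has finite variance and finite Fisher information matrix $J$, then its entropy is at least $\frac12\sum_i[\log(2\pi e^2v_i)-v_iJ_{ii}]$ for all $v_i>0$.

**(F3) Alphabetic codes** [22]. A random element of a finite ordered set, with entropy $H$, can be identified by threshold comparisons whose expected number is at most $2+H/\log2$.

**(F4) Szegő–Kolmogorov formula** [23]. For a continuous positive spectrum $S$, the infimum of the mean squared errors of finite-order linear one-step predictors is $\exp\int\log S$.

### B. Two Bounds for Comparison Trees

In this subsection, $\gamma_i\le\bar\gamma$ and $d_i\ge d$ as in Lemma 1. The encoder is a deterministic finite binary tree whose nodes test half-spaces, and $M$ is the leaf reached. Let $P(v)$ be the probability of reaching node $v$. Let $p_v\le\frac12$ be the conditional probability of its less likely outcome. Summing over internal nodes, put
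$$T=\sum_vP(v),\qquad \kappa=\sum_vP(v)p_v,\qquad H=H(M)=\sum_vP(v)h_b(p_v).$$
Since $h_b(p)\le Lp+\log(1+e^{-L})$, for every $L>0$ we have
$$H\le L\kappa+e^{-L}T. \tag{13}$$
The set $K_v$ of inputs reaching $v$ is convex, so (F1) applies at every node.

The next lemma shows that a tree with small $\Delta$ seldom takes the less likely branch.

**Lemma 3.** *For every $s\ge1$,*
$$\kappa\le25\sqrt{s+\bar\gamma}\,\Big(\Delta+\frac n{sd}\Big). \tag{14}$$

**Proof.** Let $\mathbf X'=\sqrt s\,\mathbf Y+\mathbf N'$, with independent standard Gaussian noise, and put $\mathbf O=(\mathbf X,\mathbf X')$. We bound $H(M|\mathbf O)$ from both sides.

Write $k_i^0=1/(1+\gamma_i)$. The Gaussian maximum entropy bound and concavity of the logarithm give
$$I(M;\mathbf X'|\mathbf X)\ge\frac12\sum_i\log\frac{1+sk_i^0}{1+sk_i}\ge\frac12\sum_i\Big[\log\frac{1+sk_i^0}{1+sd_i}+\frac{s(d_i-k_i)}{1+sd_i}\Big].$$
Subtracting this from (6) yields
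$$H(M|\mathbf O)\le\Delta+\frac12\sum_i\Big[\log\frac{k_i^0(1+sd_i)}{d_i(1+sk_i^0)}+\frac{d_i-k_i}{d_i(1+sd_i)}\Big]\le\Delta+\frac n{sd}, \tag{15}$$
because each of the two terms in brackets is at most $1/(sd_i)$.

Now condition on reaching $v$, and let $\nu$ be the law of $\mathbf Y$. Take the best rule for guessing the outcome at $v$ from $\mathbf O$, and let $P_e$ be its error probability. Let $\psi(y)$ be the probability that it guesses 1 when $\mathbf Y=y$. The total variation bound for shifted Gaussians shows that $\psi$ is Lipschitz with constant $\sqrt{(s+\bar\gamma)/(2\pi)}$. Hence $A_0=\{\psi\le\frac13\}$ and $A_1=\{\psi\ge\frac23\}$ are at distance at least $x=1/(2\sqrt{s+\bar\gamma})$.

At a point with outcome $z$ that lies outside $A_z$, the rule errs with probability at least $\frac13$. Put $q=\min_z\nu(A_z)\le\frac12$. If $q<p_v/2$, it follows that $P_e\ge p_v/6$. Otherwise, (F1) shows that the complement of $A_0\cup A_1$ has measure at least
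$$\Phi(\Phi^{-1}(q)+x)-q\ge xe^{-1/2}\varphi(\Phi^{-1}(q))\ge xe^{-1/2}\sqrt{2/\pi}\,q\ge0.24\,xp_v.$$
In both cases, $P_e\ge p_v/(25\sqrt{s+\bar\gamma})$.

The conditional entropy of a bit is at least its minimal error probability. The chain rule therefore gives $H(M|\mathbf O)\ge\kappa/(25\sqrt{s+\bar\gamma})$. Together with (15), this proves (14). ∎

The following lemma supplies the sharp constant. An outcome of probability $e^{-\ell}$ leaves $\mathbf Y$ within about $\ell^{-1/2}$ of a hyperplane, which should add $\frac12\log\ell$ to $\Delta$. The difficulty is that these hyperplanes may be nearly dependent. We overcome it by revealing the exact distance after each such outcome and continuing in one dimension less.

**Lemma 4.** *Put $c_1=1+\frac12\log(1/d)$, $L_0=e^{2c_1+2}$ and $g(\ell)=(\frac12\log\ell-c_1)/(\ell+1)$. For every $L\ge L_0$,*
$$\Delta\ge g(L)\big[H-(L+1)e^{-L}T-(L_0+1)\kappa\big]. \tag{16}$$

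**Proof.** *Step 1: an observer.* An observer follows the tree and maintains an affine subspace $\mathcal A$ containing $\mathbf Y$, initially $\mathbb R^n$. At node $v$, let $\nu$ be the standard Gaussian measure on $\mathcal A$ (density proportional to $e^{-\|y\|^2/2}$), conditioned on $K_v\cap\mathcal A$. Let $\pi(z)$ be the $\nu$-probability of outcome $z$, and put $p=\min_z\pi(z)$ and $\ell=\log(1/p)$.

Call the outcome *rare* if $L_0\le\ell<\infty$ and the less likely outcome occurs. In that case the test hyperplane cuts $\mathcal A$ properly. Let $u(y)$ be the signed distance to the cut, measured within $\mathcal A$ and positive on the rare side. The observer is told $u(\mathbf Y)$ and replaces $\mathcal A$ by the corresponding level set of $u$.

Each update conditions on a half-space or on the value of an affine function, chosen from the observer's history. By induction, $\nu$ is almost surely the law of $\mathbf Y$ given that history. With sums taken along the path, Jensen's inequality at each node gives
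$$H':=\mathbb E\sum h_b(p)\le H,\qquad \mathbb E\sum p\le\kappa. \tag{17}$$

*Step 2: the distance is small.* Suppose that $L_0\le\ell<\infty$, and let $\bar\Phi(t)=p$. Since $\ell\ge e^4$, the bound $\bar\Phi(x)\ge x\varphi(x)/(1+x^2)$ gives $t\ge\sqrt\ell$. Applying (F1) to $\{u\le0\}$ gives $\nu(u\ge x)\le\bar\Phi(t+x)\le pe^{-tx}$. Thus
$$\mathbb E[u\mid\text{history, rare outcome}]\le\ell^{-1/2}. \tag{18}$$

*Step 3: change of measure.* The observer can be run on any leaf $m$ and any $y\in\mathbb R^n$, reading the outcomes from $m$ and the distances from $y$. With the exponential density $q_\ell(u)=\sqrt\ell\,e^{-\sqrt\ell u}\mathbb 1\{u\ge0\}$, define
$$\Lambda(m,y)=\frac1{P(M=m)}\prod_{\text{nodes}}\pi(z)\prod_{\text{rare outcomes}}\sqrt{2\pi d}\;q_\ell(u).$$
Set $\Lambda=0$ if, at some node, $K_v\cap\mathcal A$ has measure zero in $\mathcal A$.

Let $\mathbb P$ be the true law of $(\mathbf X,M,\mathbf Y)$. Let $\mathbb Q$ keep the law of $(\mathbf X,M)$ and draw $\mathbf Y$ from $\mathcal N(\mathbb E[\mathbf Y|\mathbf X,M],\operatorname{diag}(d_i))$. Then $\Delta=D(\mathbb P\|\mathbb Q)$.

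Under $\mathbb Q$, given $(\mathbf X,M)$ and the distances revealed so far, $\mathbf Y$ is Gaussian on $\mathcal A$ with precision matrix at most $d^{-1}I$. The function $u$ has unit gradient on $\mathcal A$, so its conditional density is at most $(2\pi d)^{-1/2}$. Applying this bound from the last revealed distance to the first, we obtain
$$\mathbb E_{\mathbb Q}\Lambda\le\sum_m\int\prod\pi(z)\prod q_\ell(u)\,du\le1.$$
For the last inequality, note that $(v,\mathcal A)$ is determined by the earlier outcomes and distances. The sum of iterated integrals is therefore the probability of reaching a leaf when each outcome is drawn from $\pi$ and each distance from $q_\ell$.

The variational inequality $D(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}\log\Lambda-\log\mathbb E_{\mathbb Q}\Lambda$, together with (18), now gives
$$\Delta\ge H-H'+\mathbb E\sum\mathbb 1\{L_0\le\ell<\infty\}\,p\,\big(\tfrac12\log\ell-c_1\big). \tag{19}$$

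*Step 4: summation.* On $[L_0,\infty)$, the function $g$ is decreasing with values in $(0,1)$. Also $h_b(p)\le p(\ell+1)$. Hence a node with $L_0\le\ell\le L$ contributes at least $g(L)h_b(p)$ to the sum in (19), and all other contributions are nonnegative.

Nodes with $\ell>L$ have $h_b(p)\le(L+1)e^{-L}$. Nodes with $\ell<L_0$ have $h_b(p)\le(L_0+1)p$. By (17),
$$\Delta\ge H-H'+g(L)\big[H'-(L+1)e^{-L}T-(L_0+1)\kappa\big].$$
Since $H-H'\ge g(L)(H-H')$, this proves (16). ∎

### C. Proof of Lemma 1

Substituting (14) into (13) and (16) gives two affine inequalities in $(H,\Delta,T)$. We first extend them to all scalar encoders.

Consider a deterministic encoder with finitely many possible messages. Replace each quantizer by the comparison tree of (F3) for its conditional output law. This leaves the message unchanged up to relabeling, and
$$T\le2\,\mathbb E[\text{number of steps}]+H/\log2.$$

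Next consider a deterministic encoder with finite entropy and finite expected number of steps. Stop it after $j$ steps. In each quantizer, merge the cells lying to the right of $j$, merge those lying to the left of $-j$, and stop if a merged cell occurs. The resulting finite messages generate $\sigma$-fields increasing to that of $M$. Hence $H$, $H(M|\mathbf X)$ and the $k_i$ converge as $j\to\infty$. By (6), so does $\Delta$.

Finally, average over $\Omega$. Under (4), both inequalities then hold with $T$ replaced by $\alpha'n$, where $\alpha'=2\alpha+C/\log2$.

To prove (7), put $x=(nC-H+\Delta)/n$. Then $\Delta\le nx$ and $H\ge n(C-x)$, so the first inequality gives
$$C-x\le25L\sqrt{s+\bar\gamma}\,\Big(x+\frac1{sd}\Big)+\alpha'e^{-L}.$$
Choose $L$ with $\alpha'e^{-L}\le C/3$, and then $s$ with $25L\sqrt{s+\bar\gamma}/(sd)\le C/3$. This bounds $x$ below by a positive constant.

To prove (8), take $s=L=\log\alpha+2\log\log\alpha$. Then $(L+1)e^{-L}\alpha'=O(1/L)$, and the second inequality gives
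$$\big(1+O(g(L)\sqrt L)\big)\Delta\ge g(L)\big(H-O(n/\sqrt L)\big).$$
Here $g(L)=\varepsilon_\alpha+O(1/L)$, while $g(L)^2\sqrt L$ and $g(L)/\sqrt L$ are $O(1/L)$. Since $H\le nC$, (8) follows. ∎

### D. Proof of Lemma 2

Given $(M,\Omega)$, the score of $\mathbf X$ is $-\mathbb E[\mathbf N|\mathbf X,M,\Omega]$. Its $i$th coordinate has second moment $1-\gamma_ik_i$. Apply (F2) conditionally with $v_i=1/(1-\gamma_ik_i)$ and average. This gives
$$I:=I(\mathbf X;M|\Omega)\le\frac12\sum_i\log\big[(1+\gamma_i)(1-\gamma_ik_i)\big].$$
Bound each summand by its tangent at $k_i=d_i$. Since $\gamma_id_i/(1-\gamma_id_i)=\min\{\gamma_i,\theta\}$, we get
$$I\le\sum_i\Big[\iota(\gamma_i,r_i)+\frac{\min\{\gamma_i,\theta\}}2\Big(1-\frac{k_i}{d_i}\Big)\Big]\le\sum_i\iota(\gamma_i,r_i)+\theta\sigma,$$
where $\sigma=\frac12\sum_i(1-k_i/d_i)$. The last step uses $k_i\le1/(1+\gamma_i)=d_i$ when $\gamma_i<\theta$.

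For these $d_i$, identity (6) reads $H-I=\Delta+\sum_i[r_i-\iota(\gamma_i,r_i)]+\sigma$. Eliminating $\sigma$ gives (9). ∎

### E. Proof of Theorem 1

Let $T_n(a)$ be the Toeplitz matrix of a continuous symbol $a$. The numbers $\gamma_i/(1+\gamma_i)$ are the eigenvalues of
$$T_n(S_X)^{-1}T_n(S_{XY})T_n(S_Y)^{-1}T_n(S_{XY})^*.$$
The Cauchy–Schwarz inequality in the frequency domain gives $\gamma_i\le\bar\gamma:=\max\Gamma$.

We recall the standard Toeplitz argument [24]. We have $\|T_n(a)\|\le\max|a|$ and $\|T_n(a)T_n(b)-T_n(ab)\|_F^2=o(n)$. The latter is immediate for trigonometric polynomials and extends by uniform approximation. It implies $\|T_n(a)^{-1}-T_n(1/a)\|_F^2=o(n)$ for $a>0$. Taking traces of powers shows that $\frac1n\sum_i\phi(\gamma_i)\to\int\phi(\Gamma)$ for every continuous $\phi$.

Apply Lemma 2 with the level $\theta$ of (2). It gives
$$\frac1nI(X^n;M|\Omega)\le\mathcal R^{ib}(C)-\lambda\Big(C-\frac{H-\Delta}n\Big)+o(1),$$
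uniformly over encoders. The $d_i$ are at least $d=1/(\max\{1,\bar\gamma/\theta\}+\bar\gamma)$, so Lemma 1 applies. Inequality (7) gives the strict gap. Inequality (8) gives $(H-\Delta)/n\le(1-\varepsilon_\alpha)C+c/\log\alpha$, and hence the upper bound in (10). The lower bound is Theorem 2, proved next. ∎

### F. Construction of the Cascades

All filters below are real and have continuous frequency responses. We write $BW$ for the output of the filter $B$ on the process $W$. Such a response is a uniform limit of FIR responses, so $BW$ is a mean-square limit of FIR outputs.

Let $\tilde Y=S_Y^{-1/2}Y$, an i.i.d. standard Gaussian sequence. Consider the all-pass filters $A_x(f)=e^{\mathrm jx\sin2\pi f}$. Their taps are Bessel function values, bounded in modulus by $x^{-1/3}$ [25].

**Lemma 5.** *Let $W$ be a centered, square-integrable vector process that is a time-invariant function of $\tilde Y$. As $x\to\infty$, the finite-dimensional distributions of $A_xW$ converge to those of the Gaussian process with the covariances of $W$.*

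**Proof.** Filtering commutes with shifts and linear combinations. By the Cramér–Wold device, it suffices to treat one sample of a scalar process. All-pass filters preserve variance, so by mean-square approximation we may assume that $W_0$ is a bounded centered function of finitely many $\tilde Y_t$.

The joint cumulants of $W$ of order $k$ then vanish unless all time indices lie within a bounded distance of each other. Let $a_t$ be the taps of $A_x$, so that $\sum_ta_t^2=1$. By Hölder's inequality, the $k$th cumulant of $(A_xW)_0$ is $O(\sum_t|a_t|^k)$, which tends to zero for $k\ge3$. The variance is always $\mathbb EW_0^2$. The method of moments completes the proof. ∎

For small $p$, define
$$\bar\Phi(\tau)=p,\qquad \ell=\log\frac1p,\qquad p'=p\Big(1+\frac1\ell\Big),\qquad \mu=\frac{\varphi(\tau)^2}{p'}.$$
The estimates $\varphi(\tau)/p=\tau+O(1/\tau)$ and $\ell=\tau^2/2+\log\tau+O(1)$ give $\mu/2=p(\ell-\frac12\log\ell+O(1))$. Also $h_b(p)=p(\ell+O(1))$. If $\mu$ is of order $1/\alpha$, then $\ell=\log\alpha+O(\log\log\alpha)$, and so
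$$h_b(p)=\frac\mu2\big(1+\varepsilon_\alpha+O(1/\log\alpha)\big). \tag{20}$$

A *readout* of a cascade is a centered sum of FIR-filtered versions of its bit streams. Call a number $h$ and a continuous function $D$ a *reachable pair* if there is a sequence of $\alpha$-branch cascades with readouts $\hat Y$ such that:

- the entropy rates of the cascades have upper limit at most $h$;
- the spectral measures of $\tilde Y-\hat Y$ converge weakly to $D\,df$.

**Lemma 6.** *Let $b\ge0$ be continuous and even, with $\int b=1$. For all sufficiently small $p$, depending only on $b$, and for every $\alpha$:*

*(a) Some pair with $h=\alpha h_b(p)$ and $D\le e^{-\alpha\mu b}$ is reachable.*

*(b) Without feedback, some pair with $D\le1/(1+\alpha\mu b)$ and*
$$h=\alpha\Big(h_b(p)-\frac\mu2\Big)+\frac\mu2+\frac12\int\log(1+\alpha\mu b)$$
*is reachable.*

**Proof.** *Step 1: one comparator with Gaussian input.* Let $G$ be a Gaussian process with spectrum $b$ and correlations $\rho_t$. Then $\sum_t\rho_t^2<\infty$, and $|\rho_t|\le\rho_*$ for all $t\ne0$ and some $\rho_*\in(0,1)$. Expanding in orthonormal Hermite polynomials, with coefficients $c_m$, gives
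$$\zeta_t:=\mathbb 1\{G_t>\tau\}-p=\varphi(\tau)G_t+\xi_t,\qquad \mathbb E\xi_0\xi_t=\sum_{m\ge2}c_m^2\rho_t^m.$$
The process $\xi$ is uncorrelated with every variable that is jointly Gaussian with $G$. We have $\mathbb E\xi_0^2\le p$, and for $t\ne0$,
$$|\mathbb E\xi_0\xi_t|\le\frac{\rho_t^2}{\rho_*^2}\sum_{m\ge1}c_m^2\rho_*^m\le\frac{\rho_t^2}{\rho_*^2}\,\bar\Phi\Big(\tau\sqrt{\tfrac2{1+\rho_*}}\Big).$$
The last step holds because two standard Gaussians with correlation $\rho_*$ can both exceed $\tau$ only if their sum exceeds $2\tau$. This tail and $\varphi(\tau)^2$ are both $O(p^{1+c})$ for some $c>0$. Hence $S_\xi$ is continuous, and for small $p$,
$$S_\xi\le S_\zeta=\varphi(\tau)^2b+S_\xi\le p'. \tag{21}$$
We also take $p$ small enough that $2\mu\max b<1$.

*Step 2: adding a branch.* Suppose that a sequence of $j$-branch cascades has readouts $V$ for which the spectral measures of $(\tilde Y,V)$ converge weakly. Let $(Y^g,V^g)$ be the Gaussian pair with the limiting spectrum. Let $B_1,B_2,F$ be filters such that $G=B_1Y^g+B_2V^g$ has spectrum $b$.

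By Lemma 5 and a diagonal argument, we can choose an all-pass filter $A$ for each member of the sequence so that $(A\tilde Y,AV)\to(Y^g,V^g)$ in finite-dimensional distributions. By FIR approximation, this convergence holds jointly with the outputs of any fixed filters.

Let $U$ approximate $A(B_1\tilde Y+B_2V)$, with mean-square error tending to zero, using FIR filters on $Y$ and on the earlier bits. Add the branch $Z=\mathbb 1\{U>\tau\}$. It has the form (11), and it uses no feedback if $B_2=0$. Since $P(G_t=\tau)=0$,
$$(A\tilde Y,\ AV,\ Z-\mathbb EZ)\to(Y^g,V^g,\zeta),\qquad \mathbb EZ\to p.$$
The covariances converge too, because $Z$ is bounded and $A$ preserves the covariances of $(\tilde Y,V)$.

Let $V'$ be a readout approximating $V+A^{-1}F(Z-\mathbb EZ)$, again with vanishing error. Applying $A$ to both components of a pair does not change its spectrum. Hence the spectral measures of $(\tilde Y,V')$ converge weakly to that of $(Y^g,V^g+F\zeta)$.

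*Step 3: part (a).* Start with $V=0$. Suppose that $Y^g-V^g$ has a continuous positive spectrum $D$, which is initially 1. Take $B_1=-B_2=\sqrt{b/D}$ and $F=\varphi(\tau)\sqrt{bD}/p'$. The new error spectrum is
$$D'=D\big(1-2\mu b+\mu b\,S_\zeta/p'\big).$$
It is continuous and positive, and (21) gives $D'\le De^{-\mu b}$. Repeat this $\alpha$ times. The entropy rate is at most the sum of the marginal entropies of the branches, which tends to $\alpha h_b(p)$.

*Step 4: part (b).* Start with $V=0$, and always take $B_1=\sqrt b$, $B_2=0$ and $F=1$. By induction, after $j$ branches $V^g$ is the sum of $j\varphi(\tau)\sqrt b\,Y^g$ and an independent noise with spectrum $jS_\xi$. Put
$$F_j=\frac{\varphi(\tau)\sqrt b}{p'(1+j\mu b)}.$$
By (21), $Y^g-F_jV^g$ has spectrum at most $1/(1+j\mu b)$. At $j=\alpha$, FIR approximations of $F_\alpha V$ give the required readouts.

It remains to bound the entropy. Let $Z$ be branch $j+1$, and let $\hat U$ be an FIR approximation of $A\sqrt bF_jV$, which depends only on earlier branches. This branch adds at most $H(Z_0|\hat U_0)$ to the entropy rate. The pair $(U_0,\hat U_0)$ converges in law to a Gaussian pair $(G_0,\hat G_0)$ with
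$$\mathbb E(G_0-\hat G_0)^2\le v_j:=\int\frac b{1+j\mu b}.$$
For $j\ge1$, its squared correlation is therefore at least $1-v_j$.

A law with mean $m$ has relative entropy at least $m^2/2$ with respect to $\mathcal N(0,1)$. Apply this to the normalized $\hat G_0$ given $G_0>\tau$. We obtain
$$I(\zeta_0;\hat G_0)\ge\frac p2(1-v_j)\frac{\varphi(\tau)^2}{p^2}\ge\frac\mu2(1-v_j),$$
which also holds trivially for $j=0$. Mutual information is weakly lower semicontinuous, so $\limsup H(Z_0|\hat U_0)\le h_b(p)-\frac\mu2(1-v_j)$. Sum over $0\le j<\alpha$ and use $\mu\sum_jv_j\le\mu+\int\log(1+\alpha\mu b)$. ∎

### G. Proof of Theorem 2

Delaying the branches successively makes all filters causal. Delays and block edges affect only $O(1)$ bits, so they do not change the rates below.

Suppose that $(h,D)$ is reachable, with $h<C$ and $D\le e^{-2r'}$. Write $X=K\tilde Y+N$, where $K$ is a filter, $N$ is independent of $Y$, $|K|^2=\Gamma S_N$ and $S_X=S_N(1+\Gamma)$. Let $\hat X$ be FIR approximations of $K\hat Y$, with vanishing error. The spectral measures of $X-\hat X$ converge weakly to $S_N(1+\Gamma D)\,df$.

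The entropy rate of $X-\hat X$ is at most $\frac12\log(2\pi e\,v)$, where $v$ is the error variance of any fixed finite-order linear predictor. This variance converges along the sequence. Moreover, $\hat X_t$ is a function of $M_n$ for all but $O(1)$ times $1\le t\le n$. By (F4), a sufficiently late cascade in the sequence has entropy rate below $C$ and satisfies
$$\liminf_n\frac1nI(X^n;M_n)\ge\frac12\int\log\frac{1+\Gamma}{1+\Gamma D}-\frac1{\log\alpha}\ge\int\iota(\Gamma,r')-\frac1{\log\alpha}. \tag{22}$$

In both cases below, $r'=0$ wherever $r=0$, and $\max|r'-r|=O(\varepsilon_\alpha)$. We have $\partial_r\iota(\Gamma,r)=\lambda$ wherever $r>0$, and $|\partial_r^2\iota|\le\frac12$. Hence
$$\int\iota(\Gamma,r')=\mathcal R^{ib}(C)-\lambda\Big(C-\int r'\Big)+O(\varepsilon_\alpha^2). \tag{23}$$

*With feedback.* Use Lemma 6(a) with $b=r/C$ and $(\alpha+1)h_b(p)=C$. Then $h<C$. By (20), $r'=\alpha\mu b/2$ equals $r(1-\varepsilon_\alpha+O(1/\log\alpha))$. Now (22) and (23) give (12).

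*Without feedback.* Use Lemma 6(b) with $b=(e^{2r}-1)/(2C_0)$. For $0<\eta<\frac12$, choose $p$ with $\alpha\mu=2(1-\eta)C_0$, and put $r'=\frac12\log(1+\alpha\mu b)$. By (20), uniformly in $\eta$,
$$h\le\int r'+C_0\varepsilon_\alpha+O(1/\log\alpha).$$
The difference $C-\int r'$ is continuous in $\eta$ and lies between two positive multiples of $\eta$. We can thus choose $\eta=O(\varepsilon_\alpha)$ with $C-\int r'=C_0\varepsilon_\alpha+c/\log\alpha$, where $c$ is large enough that $h<C$. Again, (22) and (23) give the claim. ∎

### H. Proof of Theorem 3

Write $R=R(D_0)$.

*Lower bound.* Let $\sigma_i^2$ be the eigenvalues of $T_n(S_Y)$, and work in whitened principal coordinates. Take $\gamma_i=0$ and $d_i=\min\{1,\vartheta/\sigma_i^2\}$. Since $k_i\le1$, we have $1-k_i/d_i\ge\sigma_i^2(d_i-k_i)/\vartheta$. The distortion constraint is $\sum_i\sigma_i^2k_i\le nD_0$. Identity (6) and the Toeplitz argument of Appendix E give
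$$H-\Delta\ge\frac12\sum_i\log^+\frac{\sigma_i^2}\vartheta+\frac1{2\vartheta}\Big(\sum_i\min\{\vartheta,\sigma_i^2\}-nD_0\Big)=nR+o(n).$$
We may assume that $H\le n(R+1)$. Then (8), with $C=R+1$, yields $(1-\varepsilon_\alpha)H/n\ge R-c/\log\alpha-o(1)$, as required.

*Upper bound.* Use Lemma 6(a) with $b=\log^+(S_Y/\vartheta)/(2R)$ and $(\alpha-1)\mu=2R$. FIR approximations of $\sqrt{S_Y}\,\hat Y$ have limiting distortion
$$\int S_YD\le\int S_Ye^{-\alpha\mu b}<D_0.$$
By (20), the entropy bound is $\alpha h_b(p)=R(1+\varepsilon_\alpha)+O(1/\log\alpha)$. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf.*, 1999.

[2] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[3] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "On information bottleneck for Gaussian processes," arXiv:2208.10136, 2022.

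[4] M. Meidlinger, A. Winkelbauer, and G. Matz, "On the relation between the Gaussian information bottleneck and MSE-optimal rate-distortion quantization," in *Proc. IEEE SSP*, 2014.

[5] A. Homri, M. Peleg, and S. Shamai (Shitz), "Oblivious fronthaul-constrained relay for a Gaussian channel," *IEEE Trans. Commun.*, vol. 66, 2018.

[6] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] F. Binucci and P. Banelli, "Information bottleneck meets quantization: Finite rate analysis and optimal designs," arXiv:2606.10869, 2026.

[8] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] H. Wu and H. Joudeh, "Exponential error bounds for information bottleneck source coding problems," arXiv:2510.08364, 2025.

[10] D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

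[11] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] A. No and T. Weissman, "Rateless lossy compression via the extremes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] S. Ferdowsi, S. Voloshynovskiy, and D. Kostadinov, "A multi-layer network based on sparse ternary codes for universal vector compression," arXiv preprint, 2017.

[14] K. Popat and K. Zeger, "Robust quantization of memoryless sources using dispersive FIR filters," *IEEE Trans. Commun.*, vol. 40, 1992.

[15] E. Ekrem and S. Ulukus, "An outer bound for the vector Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] Y. Ugur, I. Estella Aguerri, and A. Zaidi, "Vector Gaussian CEO problem under logarithmic loss and applications," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

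[17] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, vol. 4, 1993.

[18] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[19] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[20] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[22] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, vol. 38, 1959.

[23] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. California Press, 1958.

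[24] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.

[25] L. J. Landau, "Bessel functions: Monotonicity and bounds," *J. London Math. Soc.*, vol. 61, 2000.
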